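# Rank-One Expansion of a Convex Function in Gaussian Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:R^n\to R$ be convex, let $X$ be a standard Gaussian vector, and suppose that $\sigma=E|f(2X)-f(0)|$ is finite. We show that $f$ is within $\epsilon\sigma$, in Gaussian mean, of a sum of $\epsilon^{-C/\epsilon}$ polynomials, each in a single linear form. The constant $C$ does not depend on $n$ or $f$, and $e^{c/\epsilon}$ terms can be necessary in high dimension. A randomized algorithm based on Householder factorizations uses $n\epsilon^{-C/\epsilon}$ values of $f$ to produce a polynomial, in nested form, with the same expected accuracy. In exact arithmetic, errors in the values are amplified by at most a constant. The same algorithm recovers a polyhedron with $\ell$ inequalities from a corrupted membership test in $n^2\ell^{O(\log\log\ell)}$ operations, up to any fixed error in Gaussian measure plus a constant times the corruption.

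**Key Words.** Convex functions, numerical rank, ridge functions, Gaussian measure, numerical stability.

## 1. Introduction

A *rank-one function*, or ridge function, on $R^n$ has the form $x\mapsto h(v^tx)$, where $t$ denotes transpose. The singular value decomposition writes a convex quadratic form as a sum of such functions. The numerical rank is the number of terms needed at a given tolerance.

Lamoureux and Wolkowicz (Ref. 1) treated general convex functions in this spirit. They used Householder transformations to separate the directions along which $f$ hardly varies from the others, and they interpreted the outcome as a numerical rank of $f$. Their splitting is made at one base point and does not give an approximation of $f$. This leaves two questions. Is a convex function close to a short sum of rank-one functions? Can a short description of it be computed stably?

In this paper, we answer both questions affirmatively for errors measured in Gaussian mean. Let $X$ be a standard Gaussian vector in $R^n$, let $0<\epsilon\le1/2$, and suppose that
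$$\sigma=\sigma(f)=E|f(2X)-f(0)|<\infty. \tag{1}$$
With absolute constants $C,c>0$, we prove the following.

(i) Every convex $f$ is within $\epsilon\sigma$ of a sum of $\epsilon^{-C/\epsilon}$ rank-one polynomials (Theorem 2.1).

(ii) A polynomial with this expected accuracy can be computed from $n\epsilon^{-C/\epsilon}$ values of $f$ in $n^2\epsilon^{-C/\epsilon}$ operations. Errors of $L^3$ norm $\eta$ in the values of $f-f(0)$ add at most $3\eta$ to the error bound (Theorem 4.1).

(iii) For small $\epsilon$ and large $n$, at least $e^{c/\epsilon}$ terms and $e^{c/\epsilon}$ values can be necessary (Section 5). Thus, the exponent in (i) and (ii) is correct up to the factor $\log(1/\epsilon)$.

The closest earlier work concerns support functions. De, Nadimpalli, O'Donnell, and Servedio (Ref. 2) showed that a support function is close, in Gaussian mean, to a maximum of $\exp\exp(C/\epsilon)$ affine functions. Nadimpalli (Ref. 3) reduced this to $\exp(C/\epsilon^2)$, in mean square. He also proved that this is optimal, even in the mean, when the slopes are taken from the given set. Our expansion lowers the exponent from $\epsilon^{-2}$ to $\epsilon^{-1}\log(1/\epsilon)$ and applies to all convex functions satisfying (1). It says more than that few variables matter: as many as $e^{c/\epsilon}$ variables can matter, and a general polynomial of degree $1/\epsilon$ in them has $\exp(c'/\epsilon^2)$ coefficients. Dimension-free rank-one expansions are classical under an integrability condition on the Fourier transform (Ref. 4). Here, convexity replaces that condition.

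The method also applies to the feasible set of $\ell$ linear inequalities. Suppose that a membership test errs on a set of Gaussian measure $\eta$. For fixed $\epsilon$, we recover the set with expected error $\epsilon+32\eta$ in $n^2\ell^{O(\log\log\ell)}$ operations (Theorem 4.2). The earlier bounds known to us for corrupted data are $n^{O(\log\ell)}$ (Ref. 5) and a polynomial in $n$ times a quasi-polynomial in $\ell$ (Ref. 6). Those methods have a better constant in front of $\eta$.

Our main observation is that the low-degree part of the logarithm, or the reciprocal, of a sum of exponentials has a rank-one expansion with bounded coefficients. The bound depends neither on the dimension nor on the number of exponentials (Lemma 2.4). We reach such sums by the interpolation argument of Ref. 3. The outcome resembles Mansour's theorem on Boolean formulas (Ref. 7). The algorithm combines the search of Kushilevitz and Mansour (Ref. 8) with the tensor-train format (Ref. 9) and randomized range finding (Ref. 10).

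Our approximants need not be convex. The algorithm returns a nested form, which we do not know how to convert into a rank-one sum at comparable cost. We also leave open whether the logarithm in the exponent is necessary.

## 2. Expansion

Throughout, $X,Y,Z$ are independent standard Gaussian vectors, $\gamma$ is their law, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\Phi$ for the normal distribution function. The absolute constants $C,c>0$ may change from line to line.

We recall some facts on Hermite expansions (Ref. 11). Let $h_j$ be the orthonormal Hermite polynomials in one variable. Each $\phi\in L^2(\gamma)$ is the orthogonal sum of its components $\phi_j$ of degree $j$. The operator $L=-\Delta+x^t\nabla$ satisfies
$$L\phi_j=j\phi_j,\qquad e^{-sL}\phi(x)=E\phi\big(e^{-s}x+\sqrt{1-e^{-2s}}\,Z\big).$$
Put $\zeta=X+\sqrt{-1}\,Z$. For a real tensor $S$ of order $j$, define
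$$I_j(S)(x)=\frac{E\langle S,(x+\sqrt{-1}\,Z)^{\otimes j}\rangle}{\sqrt{j!}},\qquad T_j(\phi)=\frac{E[\phi(X)\zeta^{\otimes j}]}{\sqrt{j!}}. \tag{2}$$
The map $I_j$ depends only on the symmetrization of $S$ and is an isometry on symmetric tensors. The tensor $T_j(\phi)$ is real and symmetric, and $\phi_j=I_j(T_j(\phi))$. For unit $v$, we have $I_j(v^{\otimes j})(x)=h_j(v^tx)$. If $\phi$ has bounded derivatives of all positive orders, then $T_j(\phi)=E\nabla^j\phi(X)/\sqrt{j!}$.

For a polynomial $p$, let $\|p\|_*$ be the minimum of $\sum_l|c_l|$ over all finite expansions
$$p(x)=\sum_lc_lh_{j_l}(v_l^tx),\qquad |v_l|=1. \tag{3}$$
This norm corresponds to the sum of the singular values of a matrix.

Fix a smooth even function $\chi:R\to[0,1]$ which equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For an integer $d\ge16$, set
$$\chi_j=\chi(\sqrt{j/d}),\qquad J\phi=\sum_{j=0}^d\chi_j\phi_j.$$
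Both $J$ and $I-J$ are contractions on $L^2(\gamma)$, and $J$ fixes affine functions.

Let $\mathcal F$ be the class of convex functions $f:R^n\to R$ with $f\ge f(0)=0$ and $Ef(2X)\le1$. We shall use the following bound for a convex function $D\ge D(0)=0$:
$$D(v)\le2ED(sZ),\qquad\text{if }|v|\le s/2. \tag{4}$$
Indeed, $v$ is the mean of $\sqrt{\pi/2}\,|v|Z$ conditioned on $v^tZ>0$. Jensen's inequality gives (4), because $D(sZ)$ is nondecreasing in $s\ge0$.

We first remove the large slopes of $f$. The convex conjugate is denoted by $f^*$.

**Lemma 2.1.** Let $f\in\mathcal F$ and $\mu(x)=f(9x/8)$. Then $f\le\mu$, $\|\mu\|_3\le C$, and
$$0\le u^tx\le8\mu(x),\qquad |u|\le8\mu(x)+2,\qquad\text{for }u\in\partial f(x). \tag{5}$$
Moreover, let $A=\{u:f^*(u)\le d^2\}$ and $f_A(x)=\sup_{u\in A}[u^tx-f^*(u)]$. Then $f_A\in\mathcal F$ and
$$\|f-f_A\|_2\le C/d,\qquad E\sup_{u\in A}u^tX\le d^2,\qquad \sup_{u\in A}|u|\le3d^2. \tag{6}$$

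**Proof.** For $s\ge4$, define $a$ by $\Phi(a)=1-1/s$, and let $K=\{x:f(2x)\le s\}$. Markov's inequality gives $\gamma(K)\ge\Phi(a)$. By separation, $K$ contains $aB$, where $B$ is the unit ball. With $\lambda=16/9$,
$$\{\mu\le s\}=\lambda K\supset K+(\lambda-1)aB.$$
The Gaussian isoperimetric inequality (Ref. 12) shows that the last set has measure at least $\Phi(\lambda a)$. Hence,
$$\gamma\{\mu>s\}\le e^{-\lambda^2a^2/2}\le C\big(\sqrt{\log s}/s\big)^{\lambda^2}.$$
Since $\lambda^2>3$, we get $\|\mu\|_3\le C$.

The subgradient inequality at $0$ and at $9x/8$ gives
$$0\le f(x)\le u^tx\le8(\mu(x)-f(x)).$$
For a unit vector $v$, we have $f(v)\le2$ by (4). Therefore,
$$u^tv/9\le f(x+v/9)\le(8\mu(x)+2)/9.$$
This proves $f\le\mu$ and (5).

For $u\in A$, we have $2u^tx\le f(2x)+d^2$, which gives the second bound in (6). The third follows because $0\in A$ and $E(u^tX)_+=|u|/\sqrt{2\pi}$. Also, $0\le f_A\le f$. If $8\mu(x)\le d^2$, then $\partial f(x)\subset A$ by (5), and so $f_A(x)=f(x)$. Thus,
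$$\|f-f_A\|_2^2\le E[\mu^2;\ \mu>d^2/8]\le C/d^2.\qquad\square$$

The next lemma shows that degree $O(1/\epsilon)$ is enough. The use of the wave equation to estimate a function of $L$ follows Ref. 13.

**Lemma 2.2.** If $f\in\mathcal F$, then $\|f-Jf\|_1\le C/d$.

**Proof.** By (6), we may replace $f$ by $f_A$ and assume that $f$ has Lipschitz constant at most $3d^2$. Set
$$r=e^{-L/d}f-f,\qquad w(x)=\frac1d+\sup_v\frac{|r(x+v)|}{(1+\sqrt d\,|v|)^6}.$$
Then $|r|\le w$ and
$$w(y)\le(1+\sqrt d\,|x-y|)^6\,w(x). \tag{7}$$

We first show that $\|w\|_1\le C/d$. Fix $x$ and $u\in\partial f(x)$, and put
$$D(v)=f(x+v)-f(x)-u^tv,\qquad \Omega_s(x)=ED(sZ)=Ef(x+sZ)-f(x).$$
The function $a\mapsto Ef(aX)$ is convex and lies between 0 and 1 on $[1,2]$. Hence,
$$E\Omega_s(X)=Ef(\sqrt{1+s^2}\,X)-Ef(X)\le s^2/2,\qquad 0\le s\le\sqrt3. \tag{8}$$
With $\rho=e^{-1/d}$ and $\tau=\sqrt{1-\rho^2}\le\sqrt{2/d}$, we have
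$$r(x+v)=ED\big(\rho v-(1-\rho)x+\tau Z\big)-D(v)-(1-\rho)u^t(x+v). \tag{9}$$
Suppose that $d^{-1/2}\le s\le1/4$ and $|v|\le s$. By (4), both $D(v)$ and $D(3\rho v)$ are at most $2\Omega_{6s}(x)$. Further,
$$ED(3\tau Z)\le\Omega_{6s}(x),\qquad D(-3(1-\rho)x)\le\frac3dD(-x)\le\frac3d\,u^tx.$$
Applying convexity to the three summands in the first term of (9), and then using (5), we obtain
$$\sup_{|v|\le s}|r(x+v)|\le3\Omega_{6s}(x)+C(\mu(x)+1)/d. \tag{10}$$
We use (10) for all $s=2^l/\sqrt d\le1/4$ with integer $l\ge0$. The remaining vectors satisfy $|v|>1/8$. For these,
$$\frac{|r(x+v)|}{(1+\sqrt d\,|v|)^6}\le|r(x)|+\frac{6d^2|v|}{d^3|v|^6}\le|r(x)|+\frac Cd.$$
Now (8) and (10) give
$$\|w\|_1\le\frac Cd+\frac Cd\sum_{l\ge0}2^{-6l}(4^l+1)\le\frac Cd. \tag{11}$$

The wave equation for $L$ has unit speed of propagation (Refs. 13 and 14). That is, if $\phi\in L^2(\gamma)$ vanishes outside a set, then $\cos(s\sqrt L)\phi$ vanishes at distance greater than $|s|$ from that set. Fix $s$, and let $b=2(1+|s|)^6$. For each integer $l$, set
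$$K_l=\{b^l\le w<b^{l+1}\},\qquad K_l'=K_{l-1}\cup K_l\cup K_{l+1}.$$
By (7), the function $\cos(s\sqrt{L/d})(r1_{K_l})$ vanishes outside $K_l'$. Its $L^2$ norm is at most $b^{l+1}\gamma(K_l)^{1/2}$. Its $L^1$ norm is therefore at most
$$b^{l+1}\gamma(K_l')\le b^2E[w;K_l'].$$
Summing over $l$ and using (11), we get
$$\|\cos(s\sqrt{L/d})\,r\|_1\le C(1+|s|)^{12}/d. \tag{12}$$

Finally, let
$$\psi(\lambda)=\frac{e^{-\lambda^2}-\chi(\lambda)}{1-e^{-\lambda^2}},\qquad\psi(0)=-1.$$
This is an even Schwartz function. Thus, $\psi(\lambda)=\int\hat\psi(s)\cos(s\lambda)\,ds$ with $\hat\psi$ rapidly decreasing. Since
$$f-Jf=-r-\psi(\sqrt{L/d})\,r,$$
the result follows from (12). $\square$

We next approximate $f$ by the logarithm of a sum of exponentials. The proof is Nadimpalli's interpolation (Ref. 3). We repeat it because our affine functions have intercepts.

**Lemma 2.3.** For $f\in\mathcal F$, there is a finite sum $\Sigma(x)=\sum_l\exp(w_l^tx+c_l)$ such that
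$$|w_l|\le3d^9,\qquad \|f-d^{-7}\log\Sigma\|_2\le C/d.$$

**Proof.** Let $A_0$ be a maximal $(1/d)$-separated subset of $A$. Sudakov's inequality (Ref. 12) states that
$$d^{-1}\sqrt{\log\#A_0}\le C\,E\sup_{u\in A_0}u^tX.$$
By (6), $\log\#A_0\le Cd^6$.

By monotone approximation, $f_A$ is within $1/d$ in $L^2$ of a finite maximum $\max_l(u_l^tx+c_l(0))$, with $u_l\in A$. Choose $\delta_l$ so that $|\delta_l|\le1/d$ and $u_l+\delta_l\in A_0$. For $0\le s\le1$, put
$$a_l(s,x)=(u_l+s\delta_l)^tx+c_l(s),\qquad G_s=\frac1b\log\sum_le^{ba_l},\qquad p_l=e^{b(a_l-G_s)}.$$
Here, $b$ is so large that $0\le G_s-\max_la_l\le1/d$. The functions $p_l$ are log-concave in $x$ and sum to 1.

Determine the intercepts from the differential equations
$$c_l'(s)=-\delta_l^tm_l,\qquad m_l=\frac{E[Xp_l(X)]}{Ep_l(X)}=\frac{E\nabla p_l(X)}{Ep_l(X)}.$$
The right-hand sides are smooth in $(s,c)$, and $|m_l|\le6bd^2$. Thus, a solution exists on $[0,1]$, and
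$$\partial_sG_s(x)=\sum_lp_l(x)\,\delta_l^t(x-m_l).$$
A probability measure with a log-concave density relative to $\gamma$ has covariance at most $I$, by the Brascamp–Lieb inequality (Ref. 15). Therefore,
$$\|\partial_sG_s\|_2^2\le\sum_lE\big[p_l(X)(\delta_l^t(X-m_l))^2\big]\le d^{-2},$$
and $\|G_1-G_0\|_2\le1/d$.

It follows that $f$ is within $C/d$ in $L^2$ of a maximum of affine functions with slopes in $A_0$. Keep only the largest intercept for each slope. Let $\Sigma$ be the sum of $e^{d^7a}$ over the remaining affine functions $a$. Then $d^{-7}\log\Sigma$ differs from their maximum by at most $d^{-7}\log\#A_0\le C/d$. $\square$

This sum may have $\exp(Cd^6)$ terms. The following estimate does not depend on their number.

**Lemma 2.4.** Let $\Sigma(x)=\sum_l\exp(w_l^tx+c_l)$ be a finite sum with $|w_l|\le\Lambda$. Suppose that $\phi=\log\Sigma$, or that $\Sigma\ge1$ and $\phi=1/\Sigma$. Then
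$$\|\phi_j\|_*\le(ej\Lambda)^j,\qquad j\ge1.$$

**Proof.** Write $\phi=\psi(\Sigma)$. The chain rule gives
$$\nabla^j\phi=\sum_\pi\psi^{(\#\pi)}(\Sigma)\,\Sigma^{\#\pi}\bigotimes_{B\in\pi}\frac{\nabla^{\#B}\Sigma}{\Sigma},$$
where $\pi$ runs over the partitions of $\{1,\dots,j\}$ and each factor occupies the positions in its block. Each tensor $\nabla^b\Sigma/\Sigma$ is a convex combination of the tensors $w_l^{\otimes b}$. In both cases, the scalar coefficient is at most $(\#\pi)!$ in absolute value. Ordered partitions can be encoded as maps of $\{1,\dots,j\}$ into itself, so $\sum_\pi(\#\pi)!\le j^j$.

Thus, $\nabla^j\phi(x)$ is a combination of tensors $y_1\otimes\dots\otimes y_j$, with $|y_i|\le\Lambda$, whose coefficients have absolute sum at most $j^j$. Since it is symmetric, we may symmetrize each term. With independent random signs $\varepsilon_i$, the symmetrized term is
$$\frac1{j!}E\Big[\varepsilon_1\cdots\varepsilon_j\Big(\sum_i\varepsilon_iy_i\Big)^{\otimes j}\Big].$$
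As $(j\Lambda)^j/j!\le(e\Lambda)^j$, we conclude that
$$\nabla^j\phi(x)\in(ej\Lambda)^j\operatorname{conv}\{\pm v^{\otimes j}:|v|=1\},\qquad\text{for all }x.$$
This set is compact, convex, and symmetric, so it also contains $T_j(\phi)=E\nabla^j\phi(X)/\sqrt{j!}$. Now apply $I_j$. $\square$

We can now prove the main result. Subtracting a constant, we assume that $f(0)=0$.

**Theorem 2.1.** Let $f:R^n\to R$ be convex, with $f(0)=0$ and $\sigma=\sigma(f)<\infty$. For $0<\epsilon\le1/2$, there exist $k\le\epsilon^{-C/\epsilon}$ unit vectors $v_l$, degrees $j_l\le C/\epsilon$, and real numbers $c_l$ such that
$$E\Big|f(X)-\sum_{l=1}^kc_lh_{j_l}(v_l^tX)\Big|\le\epsilon\sigma,\qquad\sum_{l=1}^k|c_l|\le\epsilon^{-C/\epsilon}\sigma. \tag{13}$$
Moreover, $\|f\|_3\le C\sigma$, and for each $d\ge16$ there is a polynomial $p$ of degree at most $d$ with
$$\|f-Jf\|_1+\|Jf-p\|_2\le C\sigma/d,\qquad\|p\|_*\le d^{Cd}\sigma. \tag{14}$$

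**Proof.** We may assume that $\sigma=1$. Let $a\in\partial f(0)$. Then $1\ge2E(a^tX)_+$, so $|a|\le2$. The function $f(x)-a^tx$ belongs to $\mathcal F$. Lemmas 2.1 and 2.2 give the bounds on $\|f\|_3$ and $\|f-Jf\|_1$.

Apply Lemma 2.3 to $f(x)-a^tx$, and set
$$p(x)=a^tx+d^{-7}J(\log\Sigma)(x).$$
Then $\|Jf-p\|_2\le C/d$. In particular, $|Ep(X)|\le C$. By Lemma 2.4,
$$\|p\|_*\le C+\sum_{j=1}^d(3ejd^9)^j\le d^{Cd}.$$
This proves (14).

We finish with Maurey's sampling argument (see Ref. 4). Take an expansion (3) with $B=\sum_l|c_l|=\|p\|_*$. Choose the function $B\operatorname{sign}(c_l)h_{j_l}(v_l^tx)$ with probability $|c_l|/B$. It has mean $p$ and $L^2$ norm $B$. The average of $k$ independent choices therefore has expected squared distance at most $B^2/k$ from $p$. For $k=\lceil d^2B^2\rceil$, some such average is within $C/d$ of $f$ in $L^1$. Taking $d=\lceil C/\epsilon\rceil$ proves (13). $\square$

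In the language of Ref. 1, let the columns of $Q$ be an orthonormal basis for the span of the $v_l$, and let those of $P$ complete it. The sum in (13) is constant along the range of $P$ at every base point, and the expansion describes it on the range of $Q$.

The factor 2 in (1) cannot be replaced by 1. Indeed, $f(x)=(|x|-\sqrt n)_+$ has $Ef(X)\le1$. As $n\to\infty$, however, $f(X)$ has a nondegenerate limit and becomes independent of any fixed number of linear forms.

The second case of Lemma 2.4 gives a corresponding result for feasible sets.

**Theorem 2.2.** Let $K\subset R^n$ be an intersection of $\ell\ge3$ closed half-spaces, and let $d\ge\max\{16,2\log\ell\}$. There is a polynomial $p$ of degree at most $d$ such that
$$\|1_K-J1_K\|_2+\|J1_K-p\|_2\le C\Big(\frac{\log\ell}{d}\Big)^{1/4},\qquad\|p\|_*\le d^{Cd}. \tag{15}$$

**Proof.** Write $K=\{G\le0\}$, where $G(x)=\max_l(a_l^tx-b_l)$ and $|a_l|=1$. We use two known estimates:
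$$\gamma\{|G|\le\delta\}\le C\delta\sqrt{\log\ell},\qquad\sum_{j>s}\|(1_K)_j\|_2^2\le C\sqrt{(\log\ell)/s}.$$
The first is Nazarov's inequality (Ref. 16). The second is due to Klivans, O'Donnell, and Servedio (Ref. 5). With $s=d/4$, it bounds the first term of (15).

Let
$$\phi(x)=\Big(1+\sum_le^{d^2(a_l^tx-b_l)}\Big)^{-1}.$$
Where $|G|>1/d$, we have $|\phi-1_K|\le\ell e^{-d}\le e^{-d/2}$. Hence, $\|\phi-1_K\|_2^2\le C\sqrt{\log\ell}/d$. Take $p=J\phi$, and apply Lemma 2.4 with $\Lambda=d^2$. $\square$

## 3. Algorithm

The tensor $T_j(f)$ has $n^j$ entries, so we do not form it. Instead, we raise the degree by one at each step and discard a subspace by an orthogonal factorization.

The input consists of integers $d\ge16$ and $m\ge1$, and a routine which evaluates a function $\phi\in L^3(\gamma)$. Step $i$ produces an $nk_{i-1}\times k_i$ matrix $Q_i$ with orthonormal columns, where $k_0=1$ and $k_i=\min\{m,nk_{i-1}\}$. These matrices define vectors of polynomials in a complex vector $z$ by
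$$\xi_0(z)=1,\qquad\xi_i(z)=Q_i^t\big(\xi_{i-1}(z)\otimes z\big). \tag{16}$$
All random vectors below are standard Gaussian and are drawn independently.

**Algorithm 3.1**

*Initialization.* Set $M=10^dnm^2$.

*Step $i$, $i=1,\dots,d$.* For $l=1,\dots,m$, draw $Y_l$. Let $\hat a_l$ be the average, over $M$ new pairs $(X,Z)$, of
$$\frac1{\sqrt{i!}}\,\phi\Big(\frac{X+Y_l}{\sqrt2}\Big)\operatorname{Re}\big[\xi_{i-1}(\zeta)\otimes\zeta\big].$$
By a Householder QR factorization of $[\hat a_1,\dots,\hat a_m]$, find $Q_i$ whose range contains all the $\hat a_l$.

*Final step.* For $j=0,\dots,d$, let $\hat b_j$ be the average of $\phi(X)\operatorname{Re}\xi_j(\zeta)/\sqrt{j!}$ over $M$ new pairs. Draw $Z_1,\dots,Z_m$, and return
$$g(x)=\frac1m\sum_{l=1}^m\sum_{j=0}^d\frac{\chi_j}{\sqrt{j!}}\,\hat b_j^t\operatorname{Re}\xi_j(x+\sqrt{-1}\,Z_l). \tag{17}$$

We count exact arithmetic operations, square roots, and scalar Gaussian draws at unit cost. The recursion (16) costs $O(dnm^2)$ operations. Thus, the algorithm uses $O(d\,10^dnm^3)$ values of $\phi$ and $O(d^2\,10^dn^2m^5)$ operations. One evaluation of $g$ costs $O(dnm^3)$. The points at which $\phi$ is evaluated can all be chosen in advance.

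The algorithm does nearly as well as any polynomial with a moderate rank-one expansion.

**Theorem 3.1.** For every $\phi\in L^3(\gamma)$ and every polynomial $p$ of degree at most $d$, the output satisfies
$$\big(E\|g-J\phi\|_2^2\big)^{1/2}\le\|J\phi-p\|_2+C^d\big(\|\phi\|_3+\|p\|_*\big)m^{-1/12}, \tag{18}$$
where the expectation is over the draws of the algorithm.

**Proof.** By scaling, assume that $\|\phi\|_3=1$. Define matrices with orthonormal columns by
$$U_0=1,\qquad V_i=U_{i-1}\otimes I_n,\qquad U_i=V_iQ_i.$$
Then $\xi_i(z)=U_i^tz^{\otimes i}$. Put $\phi^y(x)=\phi((x+y)/\sqrt2)$ and $T_j=T_j(\phi)$. Given the earlier steps and $Y_l$, formula (2) shows that $\hat a_l$ and $\hat b_j$ are unbiased estimates of
$$a_l=V_i^tT_i(\phi^{Y_l}),\qquad b_j=U_j^tT_j.$$

We first bound the sampling errors. For a tensor $S$ of order $j$, orthogonality of the complex monomials gives
$$E|\langle S,\zeta^{\otimes j}\rangle|^2\le2^jj!\,|S|^2. \tag{19}$$
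A real polynomial $q$ of degree at most $j$ in Gaussian variables satisfies $\|q\|_6\le5^{j/2}\|q\|_2$ (Ref. 11). By Hölder's inequality, each coordinate of each sampled vector has second moment at most $10^d$. There are at most $nm$ coordinates. Hence,
$$E|\hat a_l-a_l|^2\le1/m,\qquad E|\hat b_j-b_j|^2\le1/m. \tag{20}$$

Next, consider what is discarded at Step $i$. Condition on the earlier steps, and put
$$P_i=I-Q_iQ_i^t,\qquad H_i=E[a_1a_1^t],\qquad\theta_i=\|P_iH_iP_i\|,$$
where $\|\cdot\|$ is the spectral norm. Since $|a_l|\le\|\phi^{Y_l}\|_2$, we have $E|a_l|^3\le1$. Symmetrization with random signs, in the Frobenius norm, gives
$$E\Big\|H_i-\frac1m\sum_la_la_l^t\Big\|\le\frac2mE\Big(\sum_l|a_l|^4\Big)^{1/2}\le\frac2mE\Big(\sum_l|a_l|^3\Big)^{2/3}\le2m^{-1/3}.$$
Also, $|P_ia_l|\le|a_l-\hat a_l|$, because $P_i\hat a_l=0$. Together with (20), this yields
$$E\theta_i\le3m^{-1/3}. \tag{21}$$

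Let $T_j^{(i)}$ be the $n^i\times n^{j-i}$ matrix obtained by unfolding $T_j$. The Hermite addition formula is
$$h_j\Big(\frac{a+b}{\sqrt2}\Big)=2^{-j/2}\sum_{i=0}^j\binom ji^{1/2}h_i(a)h_{j-i}(b).$$
It shows that
$$T_i(\phi^Y)=\sum_{j\ge i}2^{-j/2}\binom ji^{1/2}I_{j-i}(T_j^{(i)})(Y),$$
with $I_{j-i}$ applied to each row. This is immediate for the functions $h_j(v^tx)$ and extends to $L^2(\gamma)$ by linearity and continuity. By orthogonality,
$$H_i=\sum_{j\ge i}2^{-j}\binom ji\,V_i^tT_j^{(i)}(T_j^{(i)})^tV_i.$$
Every summand is positive semidefinite. Therefore,
$$\|P_iV_i^tT_j^{(i)}\|^2\le2^d\theta_i,\qquad i\le j\le d. \tag{22}$$

Set $R_j=(I-U_jU_j^t)T_j$. The projections telescope:
$$I-U_jU_j^t=\sum_{i=1}^j(V_iP_iV_i^t)\otimes I_n^{\otimes(j-i)}.$$
Thus, (22) gives, for all $j\le d$ and all unit vectors $v$,
$$|\langle R_j,v^{\otimes j}\rangle|\le\Theta:=2^{d/2}\sum_{i=1}^d\sqrt{\theta_i}. \tag{23}$$
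Let $\delta^2=\sum_j\chi_j^2|R_j|^2$. Since $|R_j|^2=\langle R_j,T_j\rangle$, the Cauchy–Schwarz inequality and (23) yield
$$\delta^2=\sum_j\langle\chi_jR_j,T_j(J\phi-p)\rangle+\sum_j\langle\chi_jR_j,T_j(p)\rangle\le\delta\|J\phi-p\|_2+\Theta\|p\|_*.$$
Hence, $\delta\le\|J\phi-p\|_2+(\Theta\|p\|_*)^{1/2}$. By (21),
$$(E\delta^2)^{1/2}\le\|J\phi-p\|_2+C^d\|p\|_*^{1/2}m^{-1/12}. \tag{24}$$

Finally, put
$$g'=\sum_j\chi_jI_j(U_jb_j),\qquad g''=\sum_j\chi_jI_j(U_j\hat b_j).$$
The maps $I_j$ are contractions with orthogonal ranges. Thus, $\|J\phi-g'\|_2\le\delta$, and (20) gives $E\|g'-g''\|_2^2\le(d+1)/m$. Conditionally on all the other draws, (17) is an average of $m$ independent functions with mean $g''$. By (19) and (20),
$$E\|g-g''\|_2^2\le\frac{(d+1)2^d}{m}\sum_jE|\hat b_j|^2\le\frac{C^d}m.$$
Combining these bounds with (24) proves (18). $\square$

## 4. Error Analysis

As stressed in Ref. 1, an arbitrarily small perturbation can change the exact rank of a convex function. Inexact values also need not come from any convex function. We model them by a fixed measurable function $\tilde f$, and we do not treat roundoff within the algorithm. Theorem 3.1 does not require convexity, so it applies directly to $\tilde f$.

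**Theorem 4.1.** There is an absolute constant $C_0$ with the following property. Let $f:R^n\to R$ be convex, with $f(0)=0$ and $\sigma=\sigma(f)<\infty$, and let $\|\tilde f-f\|_3\le\eta$. For $0<\epsilon\le1/2$, run Algorithm 3.1 on $\tilde f$ with
$$d=\lceil C_0/\epsilon\rceil,\qquad m=\lceil d^{C_0d}\rceil.$$
Then
$$E\|f-g\|_1\le\epsilon\sigma+3\eta. \tag{25}$$
The algorithm uses at most $n\epsilon^{-C/\epsilon}$ values and $n^2\epsilon^{-C/\epsilon}$ operations. One evaluation of $g$ takes at most $n\epsilon^{-C/\epsilon}$ operations.

**Proof.** Take $p$ from (14). Since $J$ is a contraction on $L^2$,
$$\|f-J\tilde f\|_1\le C\sigma/d+\eta,\qquad\|J\tilde f-p\|_2\le C\sigma/d+\eta.$$
Also, $\|\tilde f\|_3+\|p\|_*\le d^{Cd}\sigma+\eta$. For large $C_0$, the last term of (18) is therefore at most $(\sigma+\eta)/d$. Adding the three errors proves (25). The counts follow from those given after Algorithm 3.1. $\square$

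The algorithm does not need to know $\sigma$ or $\eta$. The hypothesis covers absolute errors of size $\eta$. Since $\|f\|_3\le C\sigma$, it also covers relative errors of size $c\eta/\sigma$.

**Theorem 4.2.** There is an absolute constant $C_0$ with the following property. Let $K\subset R^n$ be an intersection of $\ell\ge3$ closed half-spaces, and let $\tilde K$ be any measurable set with $\gamma(K\triangle\tilde K)\le\eta$. For $0<\epsilon\le1/2$, run Algorithm 3.1 on $1_{\tilde K}$ with
$$d=\lceil C_0\epsilon^{-2}\log\ell\rceil,\qquad m=\lceil d^{C_0d}\rceil.$$
Then
$$E\,\gamma\big(K\triangle\{g>1/2\}\big)\le\epsilon+32\eta.$$
The algorithm uses at most $nd^{Cd}$ membership tests and $n^2d^{Cd}$ operations. For fixed $\epsilon$, we have $d^{Cd}=\ell^{O(\log\log\ell)}$.

**Proof.** Take $p$ from (15). Since $\|1_K-1_{\tilde K}\|_2\le\sqrt\eta$, the preceding argument gives
$$\big(E\|g-1_K\|_2^2\big)^{1/2}\le C\Big(\frac{\log\ell}d\Big)^{1/4}+\frac1d+2\sqrt\eta\le\sqrt{\epsilon/8}+2\sqrt\eta.$$
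On $K\triangle\{g>1/2\}$, we have $|g-1_K|\ge1/2$. The expected measure of this set is thus at most $4(\sqrt{\epsilon/8}+2\sqrt\eta)^2\le\epsilon+32\eta$. $\square$

## 5. Examples

We show that exponential dependence on $1/\epsilon$ cannot be avoided. Both examples adapt the familiar construction with many nearly disjoint Gaussian caps (compare Refs. 2 and 5).

Let $r$ be large, $q=1-\Phi(r)$, and $N=\lfloor c_0/q\rfloor$, where $c_0$ is a small absolute constant. Then $r^2/3\le\log N\le r^2$. Suppose that $W$ and at most $2N$ further variables $W_l$ are jointly Gaussian, each standard, with $|E[WW_l]|\le r^{-2}$. We claim that
$$\Pr\big\{r+1/r\le W\le r+2/r,\ \max_lW_l\le r\big\}\ge c/N. \tag{26}$$
The condition on $W$ has probability at least $cq$. Given such a value of $W$, each $W_l$ has mean at most $2/r$ and variance at most 1. It exceeds $r$ with probability at most $1-\Phi(r-2/r)\le Cq$. For small $c_0$, these probabilities sum to at most $1/2$, and (26) follows.

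For unit vectors $a_1,\dots,a_N$ and $\omega\in\{0,1\}^N$, consider the convex function
$$f_\omega(x)=\frac1r\max_i\omega_i(a_i^tx-r)_+.$$
It satisfies $f_\omega(0)=0$ and $\sigma(f_\omega)\le(2/r)\sqrt{2\log(2N)}\le C$. We take $r^2=c_1/\epsilon$, where $c_1\le1/2$ is a small absolute constant and $\epsilon$ is sufficiently small. An error of at least $c/r^2$ then exceeds $\epsilon\sigma(f_\omega)$.

**Example 5.1.** Let $n\ge e^{1/\epsilon}$. We exhibit a convex $f$ such that any function within $\epsilon\sigma(f)$ of it in $L^1(\gamma)$ depends on at least $e^{c/\epsilon}$ linear forms. In particular, this many rank-one functions are needed, whatever their profiles.

Let the $a_i$ be the coordinate vectors $e_i$, and let $f=f_\omega$ with all $\omega_i=1$. Suppose that $g$ depends only on $\Pi x$, where $\Pi$ is an orthogonal projection of rank at most $N/(2r^4)$. The vector $X'=\Pi X+(I-\Pi)Y$ is standard Gaussian, and $g(X')=g(X)$. Hence,
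$$2\|f-g\|_1\ge E|f(X)-f(X')|.$$
Since $\sum_i|\Pi e_i|^2\le N/(2r^4)$, at least $N/2$ of the indices $i\le N$ satisfy $|\Pi e_i|\le r^{-2}$. For each of them, apply (26) with $W=X_i$. The other variables are $X_l$, $l\ne i$, and all the $X'_l$, with $l\le N$. The resulting events are disjoint. On each of them, $f(X)\ge r^{-2}$ and $f(X')=0$. Therefore, $\|f-g\|_1\ge c/r^2$, which proves the assertion.

**Example 5.2.** Let $n\ge\epsilon^{-3}$. Consider an algorithm, possibly adaptive and randomized, which attains $E\|f-g\|_1\le\epsilon\sigma(f)$ for every convex $f$ with $\sigma(f)<\infty$. We show that it needs at least $e^{c/\epsilon}$ evaluations in the worst case, even if each evaluation returns the exact value and a subgradient.

Since $n\ge8r^6$, random sign vectors and Hoeffding's inequality provide unit vectors with $|a_i^ta_l|\le r^{-2}$ for $i\ne l$. By (26), the disjoint sets
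$$K_i=\{x:a_i^tx\ge r+1/r,\ a_l^tx\le r\text{ for all }l\ne i\}$$
have measure at least $c/N$.

Choose $\omega$ uniformly at random. To answer a query at $x$, order the indices by decreasing $a_i^tx$ and reveal the $\omega_i$ in that order until a 1 appears or the list ends. This determines $f_\omega(x)$ and a subgradient. It reveals at most two new entries on average. After at most $N/4$ queries, the expected number of unrevealed entries is at least $N/2$.

An unrevealed $\omega_i$ is still equally likely to be 0 or 1. At each point of $K_i$, the two corresponding values of $f_\omega$ differ by at least $r^{-2}$. Thus, for any output $g$,
$$E\|f_\omega-g\|_1\ge\frac N2\cdot\frac cN\cdot\frac1{2r^2}=\frac c{4r^2}.$$
Consequently, more than $N/4\ge e^{c/\epsilon}$ evaluations are necessary.
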